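# Interior Tomography with Nonlinear Algebraic Sparsifying Transforms: Exactness and Stability for Almost All Analytic Cauchy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The known uniqueness theorems for the interior problem rest on linear image models. Yu and Wang suggested that any sparsifying transform should give exact and stable interior reconstruction, either always or with high probability. Here we prove this for models given by one constant-coefficient polynomial differential equation, of any order $m\ge1$ and any degree. Suppose that an image is analytic and satisfies such an equation on one patch of the region of interest (ROI). For almost every choice of its $m$ Cauchy data, taken as random power series, the line integrals through the ROI determine it among all images that satisfy some such equation of order at most $m$ on a sub-patch. Under a priori regularity bounds, the reconstruction is Hölder stable inside the ROI. Exceptional images exist for some nonlinear equations and for no linear one. Yu and Wang's conjecture on piecewise constant Gaussian curvature turns out to be false when curvature jumps are penalized. When they are not, it is true almost surely, and always if one piece has zero curvature.

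**Keywords:** Computed tomography (CT); interior tomography; compressed sensing; nonlinear sparsifying transform; Gaussian curvature; stability

## I. Introduction

Line integrals through an interior ROI do not determine the image there (Natterer, 2001), so prior knowledge must be added. A known sub-region suffices (Ye *et al*., 2007; Kudo *et al*., 2008). So does a piecewise constant model (Yu and Wang, 2009; Han *et al*., 2009; Klann *et al*., 2015) or a piecewise polynomial model (Yang *et al*., 2010). Katsevich *et al*. (2012) proved stability for polynomials and uniqueness for restrictions of globally analytic functions. The closest result to ours is that of Ilmavirta and Mönkkönen (2022). They proved uniqueness, without stability, for images satisfying a linear constant-coefficient differential equation on an open set. In all these models, the difference of two admissible images obeys a linear constraint.

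A much broader principle was proposed by Yu and Wang (2009, Section IV). They expected that a sparse representation of the ROI, explicit or implicit, should yield exact and stable reconstruction "definitely or with a high probability". Their Conjecture 4.3, which we call the curvature conjecture, is a test case: images of piecewise constant Gaussian curvature $\kappa$ should be recovered by minimizing the $\ell_1$ norm of $\nabla\kappa$. This model is nonlinear and infinite-dimensional, and the earlier arguments do not apply to it.

In this paper we prove their principle for transforms that impose one translation-invariant algebraic relation on the derivatives of the image. In the linear case it holds for every image. In the nonlinear case it holds with probability one over analytic Cauchy data (Theorem 2.3), and the equation need not be known. The idea is that a truncation artifact continues holomorphically to points where a random solution does not. We deduce that an artifact compatible with the nonlinear equation must satisfy a linear one.

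Section II contains this analysis. Section III applies it to $\ell_1$ minimization and the curvature conjecture. Section IV discusses what remains open.

## II. Theoretical Analysis

Let $\Omega$ be the unit disk and $\Omega_0=\{|r|<a\}$, $0<a<1$, the ROI. An *image* is a bounded measurable real function vanishing outside $\Omega$. With $\omega=(\cos\varphi,\sin\varphi)$ and $\omega^\perp=(-\sin\varphi,\cos\varphi)$, put

$$Rh(s,\varphi)=\int h(s\omega+t\omega^\perp)\,dt,\qquad \|Rh\|_0=\int_0^\pi\!\!\int_{-a}^a|Rh|\,ds\,d\varphi. \tag{1}$$

We write $TV(h)$ for the total variation in $\Omega_0$. Polynomials may have complex coefficients, and $\|Q\|$ is the largest modulus of a coefficient.

Our estimates concern families of uniformly bounded images $h$, each carrying a number $\varepsilon$ with $\|Rh\|_0\le\varepsilon\le1$. *Bounded* means bounded uniformly over the family. *Small* means at most $C\varepsilon^\theta$, with $C,\theta>0$ uniform over the family. In particular, a small quantity vanishes when $\varepsilon=0$. Our goal is always the following conclusion, for each $a'<a$:

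$$\|h\|_{L^1(|r|<a')}\le C\,(1+TV(h))\,\varepsilon^\theta,\qquad\text{and}\qquad h=0\text{ a.e. in }\Omega\ \text{ if }\varepsilon=0. \tag{2}$$

We use four standard facts.

**(F1)** Holomorphic functions on a connected open set in $\mathbb C^n$ that are bounded on compact subsets and small on a fixed real or complex ball are small, with their derivatives, on compact subsets. This follows from the two-constants theorem. It also applies to harmonic functions, by complexification. If a product of two such functions is small, then for each member of the family one factor is small, by the sub-mean inequality for $\log|\cdot|$.

**(F2)** If $e$ is bounded in $C^{k+1}$ on a disk and $|\int e\psi|\le\delta\|\psi\|_{C^l}$ for all test functions, with $\delta$ small, then $e$ is small in $C^k$ on a smaller disk. This follows by mollification.

**(F3)** For a nonzero polynomial $S$ of degree at most $d$ on $\mathbb R^n$ or $\mathbb C^n$, the set $\{|p|\le L:|S(p)|\le\tau\|S\|\}$ has volume at most $C_{n,d,L}\tau^{1/d}$ (Carbery and Wright, 2001).

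**(F4)** Let a holomorphic vector $w$ satisfy $\partial_y^mw=\sum_{|\alpha|\le m,\,\alpha\ne(0,m)}A_\alpha\partial^\alpha w+E$ on a fixed polydisk centered on $y=0$, with bounded holomorphic matrices $A_\alpha$. If $E$ and the Cauchy data of $w$ on $y=0$ are small, then $w$ is small on a fixed smaller polydisk. This is the linear Cauchy–Kovalevskaya theorem with the bound given by majorants.

We first describe the artifact caused by truncation.

### Lemma 2.1

For an image $h$, the function

$$g(z)=-\frac1{2\pi^2}\int_0^\pi\!\!\int_{|s|\ge a}\frac{Rh(s,\varphi)}{(z\cdot\omega-s)^2}\,ds\,d\varphi \tag{3}$$

is holomorphic, and locally bounded by $C\|h\|_\infty$, on the connected open set

$$U=\{z\in\mathbb C^2:\ z\cdot\omega\notin(-\infty,-a]\cup[a,\infty)\text{ for all }\omega\}.$$

This set contains $\Omega_0$ and all points $r+\zeta e$ with $r\in\Omega_0$, $e$ a real unit vector and $\operatorname{Im}\zeta\ne0$. Moreover,

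$$\Big|\int(h-g)\psi\Big|\le C\|Rh\|_0\|\psi\|_{C^2},\qquad\psi\in C_c^\infty(\Omega_0). \tag{4}$$

**Proof—**The set $U$ is open and star-shaped, and the kernel in Eq. (3) is locally bounded on it. If $(r+\zeta e)\cdot\omega$ is real, then $e\cdot\omega=0$, so it equals $r\cdot\omega\in(-a,a)$.

Let $\Lambda$ be the ramp filter, whose kernel is $-1/(\pi s^2)$ away from zero. Filtered backprojection of $\psi$ gives

$$\int h\psi=\frac1{2\pi}\int_0^\pi\!\!\int Rh\;\Lambda R\psi\,ds\,d\varphi.$$

The part $|s|\ge a$ equals $\int g\psi$. On the rest we use $|\Lambda R\psi|\le C\|\psi\|_{C^2}$. ∎

A nonlinear model cannot be expected to determine every image.

### Theorem 2.1

There are distinct smooth images with the same interior data that both satisfy

$$(f_x^2-f_y^2)f_{xy}-f_xf_y(f_{xx}-f_{yy})=0.$$

**Proof—**Every smooth radial function satisfies this equation. The function $(b^2-|r|^2)_+^{-1/2}$ has integral $\pi$ on each line with $|s|<b$. Subtract two such functions with $a<b_1<b_2<1$, and convolve with a narrow radial mollifier. The result is a smooth radial image with zero interior data that is positive in $\Omega_0$. It can be added to any smooth radial image. ∎

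Next we treat linear models. The harmonic extension used below is a standard tool for nonlocal unique continuation; see, for example, Rüland and Salo (2020).

### Lemma 2.2

Let $P(\partial)$ be a nonzero linear differential operator with constant coefficients. If $P(\partial)g$ is small on a fixed disk in $\Omega_0$, then Eq. (2) holds.

**Proof—**Define

$$v(r,t)=\frac1{2\pi}\int\frac{t\,h(r')\,dr'}{(|r-r'|^2+t^2)^{3/2}}.$$

This function is bounded and harmonic off $\overline\Omega\times\{0\}$, and $\Delta v=2h(r)\delta'(t)$. For $t>0$, the Fourier slice theorem gives

$$v=\frac1{4\pi^2}\int\hat h(\xi)e^{ir\cdot\xi-t|\xi|}d\xi=-\frac1{4\pi^2}\sum_\pm\int_0^\pi\!\!\int\frac{Rh(s,\varphi)\,ds\,d\varphi}{(r\cdot\omega-s\pm it)^2}. \tag{5}$$

Let $v_1$ be the part of the last expression with $|s|\ge a$. It is harmonic and even in $t$ on the connected set $\{t\ne0\}\cup(\Omega_0\times\{0\})$, and $v_1(r,0)=g(r)$. The difference $v-v_1$ and its derivatives are $O(\varepsilon)$ on compact subsets of $t>0$.

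An even harmonic function with trace $\phi$ is given locally by

$$\sum_{k\ge0}\frac{(-1)^kt^{2k}}{(2k)!}\Delta_r^k\phi. \tag{6}$$

By (F1) and Cauchy's estimates, $P(\partial)v_1$ is therefore small on a fixed ball in $\mathbb R^3$. Hence $P(\partial)v$ is small on a ball in $t>0$. By (F1) it is small on the shell $3/2\le|(r,t)|\le2$.

For real $\xi$, the function $\Psi=e^{-ir\cdot\xi}\sinh(t|\xi|)/|\xi|$ is harmonic. Let $\chi$ be a cutoff equal to one inside the shell and zero outside it. Then

$$-2P(i\xi)\hat h(\xi)=\int P(\partial)v\;\Delta(\chi\Psi),$$

so $|P(i\xi)\hat h(\xi)|\le\delta e^{2|\xi|}$ with $\delta$ small. If $\varepsilon=0$, this gives $h=0$.

In general, since $\hat h$ is bounded,

$$|\hat h(\xi)|\le C\delta^\tau e^{|\xi|}|P(i\xi)|^{-\tau},\qquad\tau=1/(2+2\deg P).$$

All translates of $P(i\xi)$ have the same top coefficients. By (F3), the integrals of $|P(i\xi)|^{-\tau}$ over unit disks are thus uniformly bounded. Eq. (5) shows that $v$, and hence $v_1$, is small for $t\ge2$. By (F1), $g$ is small on compact subsets of $\Omega_0$.

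Finally, let $h_\eta$ be a mollification of $h$ at scale $\eta\le(a-a')/2$. On $|r|<a'$ we have $\|h-h_\eta\|_{L^1}\le\eta\,TV(h)$, while Eq. (4) gives $|h_\eta-g_\eta|\le C\varepsilon\eta^{-4}$. Taking $\eta$ proportional to $\varepsilon^{1/5}$ proves Eq. (2). ∎

### Theorem 2.2

Fix $M$, a disk $B\subset\Omega_0$ and an operator $P(\partial)$ as above. Then Eq. (2) holds for all images with $|h|\le M$ and $\|Rh\|_0+\int_B|P(\partial)h|\le\varepsilon\le1$.

**Proof—**By Eq. (4) and (F2), $P(\partial)g$ is small on a smaller disk. Apply Lemma 2.2. ∎

We now turn to nonlinear models. Fix $m\ge1$ and let $jf=(\partial^\alpha f)_{|\alpha|\le m}$, a vector with $N=(m+1)(m+2)/2$ components. Write points of $\mathbb C^N$ as $p=(p',p_*)$, where $p_*$ corresponds to $\partial_y^m$.

An analytic solution of an equation of order $m$ is specified by its Cauchy data $u_l(x)=\partial_y^lf(x,0)$, $0\le l<m$, on a noncharacteristic line. On that line, the $p'$ part of $jf$ is

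$$j'u=\big(u_l^{(i)}\big)_{l<m,\ i+l\le m}.$$

Let $u=(u_0,\dots,u_{m-1})$ be holomorphic in $|x|<\rho$. Put $D=\{|x-i\rho|<\rho/2\}$ and $D'=\{|x-i\rho|\le\rho/20\}$. We call $u$ *typical* if for every $d\ge1$ there are a compact set $K\subset D'\cap\{|x|<\rho\}$ and constants $C,\theta>0$ such that

$$\max_{x\in D'}\|S(x,\cdot)\|\le C\max_{x\in K}|S(x,j'u(x))|^\theta \tag{7}$$

for every polynomial $S(x,p')$ of degree at most $d$ in $p'$ whose coefficients are holomorphic in $D$ with modulus at most one.

An image is *typical of order $m$* on a disk $B\subset\Omega_0$ if it is real-analytic on $B$ and, in some Cartesian coordinates with origin in $B$, its Cauchy data agree near $x=0$ with a typical $u$.

The next lemma justifies the name. Its combination of a covering with a small-ball estimate follows a pattern familiar from Hunt and Kaloshin (1999) and Baraniuk *et al*. (2008).

### Lemma 2.3

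Let $\xi_{l,n}$ be independent real random variables whose densities have a common bound. Suppose that the series

$$u_l(x)=\sum_{n\ge0}\xi_{l,n}(x/\rho)^n,\qquad0\le l<m, \tag{8}$$

converge almost surely in $|x|<\rho$. Then $u$ is typical with probability one.

**Proof—**We may take $\rho=1$ and fix $d$. Let $\beta$ be the number of monomials of degree at most $d$ in $p'$. Choose $\alpha$ and $\sigma\in(0.99,1)$ with

$$\alpha=\frac1{2700\beta d},\qquad 2m(m+1)^2\log\frac1\sigma\le\frac{\alpha}{300d}.$$

Put $K=D'\cap\{|x|=\sigma\}$ and $\varepsilon_k=e^{-\alpha k}$. Consider the nodes

$$x_\nu=\sigma e^{i\pi(2\nu-1)/(2k)},\qquad1\le\nu\le k.$$

For large $k$, at least $k/50$ of them lie in $K$.

Fix an integer $L$. Let $E_k$ be the event that $|u_l^{(i)}|\le L$ on $|x|=\sigma$ for all $l<m$ and $i\le m$, and that some $S$ as in Eq. (7) satisfies

$$|S(x_\nu,j'u(x_\nu))|\le\varepsilon_k^2,\qquad\|S(x_\nu,\cdot)\|\ge\varepsilon_k \tag{9}$$

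at $k/100$ or more nodes in $K$.

We first discretize $S$. Expand its coefficients in powers of $2(x-i)$, which has modulus at most $1/10$ on $D'$. Keep the terms of order at most $2\alpha k$, and round their coefficients to a grid of mesh $\varepsilon_k^2/4$. For large $k$, this approximates $S$ within $\varepsilon_k^2$ on $D'$ by one of at most $\exp(9\beta\alpha^2k^2)$ fixed polynomials. On $E_k$, that polynomial satisfies Eq. (9) with right sides $C_L\varepsilon_k^2$ and $\varepsilon_k/2$.

Next we bound the density of

$$Y=\big(u_l^{(i)}(x_\nu)\big)_{l<m,\ i\le m,\ \nu\le k}\in\mathbb C^{km(m+1)}.$$

Condition on the $\xi_{l,n}$ with $n\ge2k(m+1)$. Then $Y$ is an affine function of the remaining $2km(m+1)$ real variables. Its Jacobian is $2^{-km(m+1)}|\mathcal V|^m$, where $\mathcal V$ is the confluent Vandermonde determinant of the nodes and their conjugates, each with multiplicity $m+1$.

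These $2k$ points form a regular polygon, and the product of their pairwise distances is $\sigma^{k(2k-1)}(2k)^k$. Thus $|\mathcal V|\ge\sigma^{2k^2(m+1)^2}$, and the density of $Y$ is at most $\exp(\alpha k^2/(300d)+O(k))$.

For a fixed approximating polynomial and a fixed set of nodes, (F3) confines $Y$ to a set of volume at most $C_L^k\varepsilon_k^{k/(100d)}$. There are at most $2^k$ sets of nodes. Hence $E_k$ lies in an event of probability at most

$$\exp\Big\{\Big(9\beta\alpha^2+\frac\alpha{300d}-\frac\alpha{100d}\Big)k^2+O(k)\Big\}=\exp\Big\{-\frac{\alpha k^2}{300d}+O(k)\Big\}.$$

Apply the Borel–Cantelli lemma for each $L$. Almost surely, there is a $k_0$ such that the following holds for all $k\ge k_0$ and all $S$: if $|S(x,j'u)|\le\varepsilon_k^2$ on $K$, then $\|S(x_\nu,\cdot)\|<\varepsilon_k$ at more than $k/100$ nodes in $K$.

Fix $0<\eta<1/200$. From these nodes, listed along the arc, select $n=\lfloor\eta k\rfloor$ nodes $y_1,\dots,y_n$ at steps of $\lfloor k/(100n)\rfloor$ in the list. Then $|y_i-y_l|\ge c|i-l|/n$ with $c$ absolute. Their Lagrange basis polynomials are bounded on $D'$ by $(n/c)^{n-1}/((i-1)!(n-i)!)$. These bounds sum to at most $C_0^n$, with $C_0>1$ absolute.

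Hermite's remainder formula on the circle $|x-i|=0.45$ now gives

$$\max_{D'}\|S(x,\cdot)\|\le C_0^n\varepsilon_k+2\cdot4^{-n}\le Ce^{-c'k},$$

provided that $\eta\log C_0\le\alpha/2$. Take $k$ as large as the condition $\max_K|S(x,j'u)|\le\varepsilon_k^2$ allows. This proves Eq. (7). If the condition fails at $k_0$, Eq. (7) is trivial. ∎

For example, take any analytic solution of a real equation $Q(jf)=0$, with $\partial Q/\partial p_*\ne0$ at the origin and Cauchy data holomorphic in $|x|<\rho$. Perturb the coefficients in Eq. (8) by independent uniform variables on an arbitrarily short interval around zero. The Cauchy–Kovalevskaya theorem gives a local solution with the perturbed data, and it is almost surely typical.

We also need an algebraic fact. It is an instance of the closedness of unipotent orbits (Rosenlicht, 1961), and we give a direct proof.

### Lemma 2.4

Let $Q$ be a polynomial of degree $d\ge1$ on $\mathbb C^N$. Let $P_1,\dots,P_n$ be a basis of the linear forms vanishing on the proper subspace $V=\{v:v\cdot\nabla Q\equiv0\}$. Then $Q(p)=q(P_1p,\dots,P_np)$ for a polynomial $q$. Each $P_iv$ is a polynomial, without constant term, in the coefficients of $T_v=Q(\cdot+v)-Q$.

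**Proof—**The first claim holds because $Q$ is invariant under translation by $V$.

Put $V_k=\{v:\deg(v\cdot\nabla Q)<k\}$, so that $V_d=\mathbb C^N$ and $V_0=V$. By descending induction we construct polynomial maps $\pi_k$ with $v-\pi_k(T_v)\in V_k$, starting from $\pi_d=0$.

Let $v'=v-\pi_k(T_v)$. The coefficients of

$$T_{v'}(p)=(Q+T_v)(p-\pi_k(T_v))-Q(p)$$

are polynomials in those of $T_v$. By Taylor's formula, the homogeneous part of degree $k-1$ of $T_{v'}$ equals that of $v'\cdot\nabla Q$. This part is a linear function of $v'\in V_k$ with kernel $V_{k-1}$. Apply a linear right inverse to it and add the result to $\pi_k$ to obtain $\pi_{k-1}$.

Finally, $P_iv=P_i\pi_0(T_v)$. Setting $v=0$ shows that there is no constant term. ∎

Now let $f$ be typical of order $m$ on $B$, and suppose that $Q_0(jf)=0$ there for a nonzero polynomial $Q_0$. By analyticity, an irreducible factor $Q$ of $Q_0$ satisfies $Q(jf)=0$ on $B$. Let $d$ be its degree.

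We use the coordinates in which $f$ is typical. This is harmless, since a rigid motion changes jets by an invertible linear map. We fix the following objects.

- $W\subset U$ is a connected complex neighborhood of $B$ to which $f$ extends holomorphically.
- $X=\{x\in\mathbb C:(x,0)\in U\}$. By Lemma 2.1, it consists of the two open half-planes and a real interval containing $0$.
- For a given $\tilde d\ge d$, $\mathcal H$ is the span of the monomials of degree at most $\tilde d$ that are not divisible by the leading monomial of $Q$ in the graded lexicographic order.

The space $\mathcal H$ contains all polynomials of degree less than $d$ and no nonzero multiple of $Q$.

### Lemma 2.5

(i) There is a real point $z_0=(x_0,0)\in B$ with $(\partial Q/\partial p_*)(jf(z_0))\ne0$.

(ii) Let $T(z,\cdot)\in\mathcal H$ have coefficients that are holomorphic in $U$ and bounded on compact subsets. Suppose that $T(z,jf(z))$ is small on compact subsets of $W$. Then, for each $i$, the coefficients of $\partial_y^iT(x,0,\cdot)$ are small on compact subsets of $X$.

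**Proof—**By Eq. (7), no nonzero polynomial in $p'$ vanishes identically on $j'u$. Hence $Q$ has degree $d_*\ge1$ in $p_*$.

For $T\in\mathcal H$, let $\operatorname{Res}(T)$ be the resultant of $Q$ and $T$ in $p_*$, with formal degrees $d_*$ and $\tilde d$. It is a polynomial in $p'$, homogeneous of degree $d_*$ in the coefficients of $T$. It has the form $A_1Q+A_2T$, where $A_1,A_2$ are polynomials in $p$ and in those coefficients.

Since $Q$ is irreducible, $\operatorname{Res}(T)=0$ only if $Q$ divides $T$, that is, only if $T=0$. Homogeneity and compactness give

$$\|\operatorname{Res}(T)\|\ge c\|T\|^{d_*},\qquad T\in\mathcal H. \tag{10}$$

If (i) failed, the nonzero polynomial $\operatorname{Res}(\partial Q/\partial p_*)$ would vanish on $j'u$, which is impossible.

For (ii), put $S(x,\cdot)=\operatorname{Res}(T(x,0,\cdot))$. Then $S(x,j'u(x))$ is small for real $x$ near zero. It is holomorphic on the star-shaped set $X\cap\{|x|<\rho\}$, so it is small on $K$ by (F1). The coefficients of $S$ are bounded on $\overline D\subset X$. By Eqs. (7) and (10), the coefficients of $T(x,0,\cdot)$ are small on $D'$, and hence on compact subsets of $X$.

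Finally, $\partial_y^i[T(z,jf)]$ equals $(\partial_y^iT)(z,jf)$ plus terms that are linear in the coefficients of lower $y$-derivatives of $T$. By induction, $(\partial_y^iT)(x,0,jf)$ is small for real $x$ near zero, and the same argument applies to $\partial_y^iT$. ∎

We can now prove the main result.

### Theorem 2.3

Let the image $f$ be typical of order $m$ on a disk $B\subset\Omega_0$, and suppose that $Q_0(jf)=0$ on $B$ for some nonzero polynomial $Q_0$. Fix $M$, $\tilde d$ and $b>0$.

Consider all images $\tilde f$ with $|\tilde f|\le M$ and $\|\tilde f\|_{C^{m+1}(B')}\le M$ on some disk $B'\subset B$ of radius $b$. Consider all polynomials $\tilde Q$ on $\mathbb C^N$ of degree at most $\tilde d$ with $\|\tilde Q\|=1$. If

$$\|R(\tilde f-f)\|_0+\int_{B'}|\tilde Q(j\tilde f)|\le\varepsilon\le1, \tag{11}$$

then $h=\tilde f-f$ satisfies Eq. (2), with $C$ and $\theta$ independent of $\tilde f$, $\tilde Q$ and $B'$. In particular, $\varepsilon=0$ implies $\tilde f=f$ a.e. in $\Omega$.

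**Proof—**We may assume $\tilde d\ge d$, and that $\varepsilon$ is below any fixed positive threshold. Each $B'$ contains one of finitely many fixed disks with closure in $B$, so we may assume that $B'$ is such a disk.

By Eq. (4) and (F2), $h-g$ is small in $C^m$ on a smaller disk. Eq. (11), (F2) and (F1) then show that

$$\tilde Q(jf+jg)\ \text{ is small on compact subsets of }W. \tag{12}$$

*Step 1: replacing $\tilde Q$ by $Q$.* Put $\gamma_0=jg(z_0)$ and $\gamma=jg-\gamma_0$. Polynomial division gives

$$\tilde Q(p+jg(z))=Q(p)A(z,p)+T(z,p),\qquad T(z,\cdot)\in\mathcal H.$$

Here $A$ and $T$ depend linearly on the left side, and $\deg_pA\le\deg\tilde Q-d$. By Eq. (12), $T(z,jf)$ is small. Lemma 2.5 shows that $T(z_0,\cdot)$ is small.

With $\tilde Q_1(p)=A(z_0,p-\gamma_0)$, the polynomial

$$\tilde Q(p)-Q(p-\gamma_0)\tilde Q_1(p)$$

therefore has small coefficients. Since $\|\tilde Q\|=1$, the norm $\|\tilde Q_1\|$ is bounded above and away from zero. Substituting $p=jf+jg$ shows that the product $Q(jf+\gamma)\,\tilde Q_1(jf+jg)$ is small.

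By (F1), one factor is small. If it is the second, then Eq. (12) holds for $\tilde Q_1/\|\tilde Q_1\|$, which has lower degree, and we repeat the argument. The degree cannot decrease indefinitely. After at most $\tilde d$ repetitions we conclude that

$$Q(jf+\gamma)\ \text{ is small on compact subsets of }W. \tag{13}$$

*Step 2: linear equations on the line.* Now put $T(z,p)=Q(p+\gamma(z))-Q(p)$. It has degree less than $d$, so it belongs to $\mathcal H$. By Eq. (13), Lemma 2.5 applies to it.

Take $P_i$ and $q$ from Lemma 2.4, and define operators by $P_i(\partial)\phi=P_i(j\phi)$. Put

$$w_i=P_i\gamma=P_i(\partial)g-P_i\gamma_0.$$

By Lemma 2.4, each $w_i$ is a polynomial without constant term in the coefficients of $T$. Hence the $w_i$ and their derivatives up to order $m$ are small on the complex line $y=0$ near $z_0$.

*Step 3: leaving the line.* The operators $P_i(\partial)$ commute, so $P_l(\partial)w_i-P_i(\partial)w_l$ is constant. Evaluation at $z_0$ shows that this constant is small. Since $Q(jf)=0$, we also have

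$$Q(jf+\gamma)=\sum_ic_iw_i,\qquad c_i=\int_0^1(\partial_iq)(P_1jf+tw_1,\dots,P_njf+tw_n)\,dt.$$

The $c_i$ are holomorphic and bounded near $z_0$. Apply $P_l(\partial)$ and replace $P_l(\partial)w_i$ by $P_i(\partial)w_l$. This gives

$$\Big(\sum_ic_iP_i(\partial)\Big)w_l+\sum_i[P_l(\partial),c_i]\,w_i=E_l,\qquad1\le l\le n, \tag{14}$$

with $E_l$ small on a fixed polydisk around $z_0$.

The commutators have order at most $m-1$. Since $w(z_0)=0$, the coefficient of $\partial_y^m$ in the first operator equals $(\partial Q/\partial p_*)(jf(z_0))\ne0$ at $z_0$. Its derivatives are bounded, so it stays away from zero on a fixed polydisk.

Thus (F4) applies to Eq. (14), and $w_1$ is small near $z_0$. So is $\partial_xw_1=\partial_xP_1(\partial)g$. Lemma 2.2 completes the proof. ∎

We add two remarks. First, typicality does not involve $Q_0$ or $\tilde Q$, so one event of probability one serves all equations of order $m$.

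Second, one random parameter suffices for exactness. When $\varepsilon=0$, the proof uses only that the components of $j'u$ are algebraically independent over the field of meromorphic functions on $X$. Equivalently, the wedge product of their Kähler differentials over that field is nonzero. Let $u$ be typical and let $u^0$ be any data holomorphic in the same disk. For $u^0+tu$, this wedge product is a polynomial in $t$ of degree exactly $N-1$. Hence exactness can fail for at most $N-1$ values of $t$, which is five for second-order models.

## III. Reconstruction by $\ell_1$ Minimization

Let $\mathcal A_M$ consist of the images $f$ with $|f|\le M$ and $TV(f)\le M$ that are $C^{m+1}$ on $\Omega_0\setminus\Gamma$, with all derivatives up to that order bounded by $M$. The edge set $\Gamma$ may depend on $f$. It is a union of at most $M$ compact arcs, each of length at most $M$. For a sparsifying transform $\mu$, define

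$$J(f)=\int_{\Omega_0\setminus\Gamma}|\mu(f)|. \tag{15}$$

We consider three cases.

**(a)** $\mu(f)=(P_1(\partial)f,\dots,P_n(\partial)f)$, with linear constant-coefficient operators of order at most $m$ and $P_1\ne0$.

**(b)** $\mu(f)=F(jf)$, where $F$ is continuous and semialgebraic on $\mathbb R^N$ and its zero set has empty interior. Examples are the mean curvature, an eigenvalue of the Hessian, and the infinity Laplacian.

**(c)** $m=2$ and $\mu(f)=\nabla\kappa(f)$, as in the curvature conjecture, where

$$\kappa(f)=\frac{f_{xx}f_{yy}-f_{xy}^2}{(1+f_x^2+f_y^2)^2}.$$

### Theorem 3.1

Let $f\in\mathcal A_M$ satisfy $J(f)=0$. In cases (b) and (c), assume that $f$ is typical of order $m$ on some disk in $\Omega_0$. Then $f$ is the unique minimizer of $J$ among the images in $\mathcal A_M$ with the same interior data. For each $a'<a$ there are $C,\theta>0$ such that

$$\|\tilde f-f\|_{L^1(|r|<a')}\le C\big(\|R(\tilde f-f)\|_0+J(\tilde f)\big)^\theta,\qquad\tilde f\in\mathcal A_M. \tag{16}$$

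**Proof—**Let $B$ be the disk on which $f$ is typical or, in case (a), a disk avoiding the edges of $f$. The $b$-neighborhood of the edges of $\tilde f$ has area $O(b)$. So $B$ contains a disk $B'$ of fixed radius that avoids them.

In case (a), apply Theorem 2.2 to $\tilde f-f$, using finitely many fixed disks as before.

In case (b), a nonzero polynomial $\tilde Q$ vanishes on the zero set of $F$. Thus $\tilde Q(jf)=0$ on $B$. The Łojasiewicz inequality gives $|\tilde Q|^k\le C|F|$ on each closed ball, for some $k$ (Bochnak *et al*., 1998, Section 2.6). Hence $\int_{B'}|\tilde Q(j\tilde f)|\le CJ(\tilde f)^{1/k}$, and Theorem 2.3 applies.

In case (c), put

$$Q_c(jf)=f_{xx}f_{yy}-f_{xy}^2-c(1+f_x^2+f_y^2)^2.$$

The image $f$ satisfies one such equation on $B$. The Poincaré inequality gives a bounded constant $c$ with $\int_{B'}|Q_c(j\tilde f)|\le CJ(\tilde f)$. Since $\|Q_c\|\ge1$, Theorem 2.3 applies again. ∎

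Eq. (16) covers noisy data and inexact minimization alike.

Yu and Wang's objective also counts the Dirac terms on the edges. For the curvature transform, these terms must be omitted.

### Theorem 3.2

For every $0<a<1$, there is a nonnegative image of piecewise constant Gaussian curvature that does not minimize $TV(\kappa(f))$ among nonnegative images with the same interior data.

**Proof—**Let $\phi(r)=\sqrt{2-|r|^2}$ for $|r|\le1$ and $\phi(r)=2-|r|$ otherwise. For $b<a$, put $f_b=C_1+b\,\phi(r/b)$ on $\Omega$. This is a spherical cap joined to a tangent cone. It is $C^{1,1}$, with curvature $1/(2b^2)$ on $|r|<b$ and zero outside. Hence $TV(\kappa(f_b))=\pi/b$.

The image with zero interior data from Theorem 2.1 is analytic and nonconstant in $\Omega_0$, by Lemmas 2.1 and 2.2. A multiple of one of its derivatives is thus a smooth image $g$ with zero interior data and with $v=\nabla g(0)$ as large as we wish.

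As $|v|\to\infty$, the curvature $\kappa_v=\kappa(\phi+v\cdot r)$ of the tilted cap tends to zero in $C^1$ on the closed unit disk. Fix $g$ so that

$$\int_{|r|<1}|\nabla\kappa_v|+\int_{|r|=1}|\kappa_v|<1.$$

After rescaling, the cap and its inner boundary trace contribute at most $(1+o(1))/b$ to $TV(\kappa(f_b+g))$ as $b\to0$.

On the cone, $\det\nabla^2f_b=0$, $|\nabla^2f_b|\le C/|r|$ and $|\nabla^3f_b|\le C/|r|^2$. There $\kappa(f_b+g)=O(1/|r|)$, and its gradient is $O(1/|r|^2)$. The cone and the outer trace therefore contribute $O(\log(1/b))$.

The total is less than $\pi/b$ for small $b$. A large $C_1$ makes both images nonnegative. ∎

With the objective (15), exactness in case (c) needs no randomness if one piece is developable.

### Theorem 3.3

Let the images $f$ and $\tilde f$ have the same interior data and be $C^3$ on a disk $B\subset\Omega_0$. If $\kappa(f)=0$ and $\kappa(\tilde f)$ equals a constant $c$ on $B$, then $\tilde f=f$ a.e.

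**Proof—**By Eq. (4), $h=\tilde f-f$ equals $g$ in $\Omega_0$. By Lemma 2.2, we may assume $g\not\equiv0$.

We first expand $g$ at infinity. Suppose that $h$ is smooth. Insert $(\zeta-s)^{-2}=-\int_0^\infty\sigma e^{i\sigma(\zeta-s)}d\sigma$, valid for $\operatorname{Im}\zeta>0$, in Eq. (3). For $z=s\omega+t\omega^\perp$ with $|s|<a$ and $\operatorname{Im}t>0$, this gives

$$g(z)=\frac1{2\pi^2}\int_{\xi\cdot\omega^\perp>0}\hat h(\xi)e^{i\xi\cdot z}d\xi=\frac i\pi\int\frac{h(s\omega+t'\omega^\perp)}{t-t'}\,dt'.$$

Let $m_k(s,\varphi)=\int t^kh(s\omega+t\omega^\perp)\,dt$. Then $m_0=0$, $|m_k|\le2\|h\|_\infty$, and

$$g(z)=\frac i\pi\sum_{k\ge1}m_kt^{-k-1}\quad(|t|>1),\qquad\partial_sm_{k+1}=-\partial_\varphi m_k-ks\,m_{k-1}. \tag{17}$$

The second identity follows by differentiating $m_k$ in $\varphi$ and integrating by parts. For bounded $h$, mollification and Vitali's theorem give Eq. (17) with continuous $m_k$ and distributional derivatives.

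Given an open interval $\Theta$ of angles, let $k\ge1$ be the least index with $m_k\not\equiv0$ on $(-a,a)\times\Theta$. It exists because $g\not\equiv0$. By Eq. (17), $m_k$ depends only on $\varphi$ there.

Fix $|s|<a$ and $\varphi\in\Theta$. For large $t$ with $|\operatorname{Re}t|\le\operatorname{Im}t$, every point within a fixed small complex distance of $s\omega+t\omega^\perp$ lies on another complexified line of this family. Cauchy's estimates therefore give, along $t=i\tau$ with $\tau\to\infty$,

$$g_s,\,g_t,\,g_{ss}=O(\tau^{-k-1}),\qquad g_{st}=O(\tau^{-k-2}),\qquad\tau^{k+3}|g_{tt}|\to\frac{(k+1)(k+2)}\pi|m_k(\varphi)|. \tag{18}$$

Shrink $B$ so that $\nabla^2f$ has constant rank, zero or one. We use the classical description of developable surfaces (Massey, 1962). Through each point there is a ruling, a segment on which $\nabla f$ is constant. In coordinates $(s,t)$ adapted to it, $f_{tt}=f_{st}=0$ and $f_{ss}=\lambda(t)$ on the ruling. Here $\lambda=0$ in rank zero, and $1/\lambda$ is affine in rank one. Indeed, where $f_{yy}\ne0$ we have $f_x=\Phi(f_y)$ locally, and the field $\partial_x-\Phi'(f_y)\partial_y$ annihilates $f_y$ and maps $1/f_{yy}$ to $-\Phi''(f_y)$.

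On a ruling, the equation for $\tilde f$ reads

$$g_{tt}(\lambda+g_{ss})-g_{st}^2=c\big(1+(f_s+g_s)^2+(f_t+g_t)^2\big)^2. \tag{19}$$

It continues to $\operatorname{Im}t>0$. Letting $\tau\to\infty$ gives $c=0$. The roles of $f$ and $\tilde f$ are now symmetric, and we shrink $B$ so that $\nabla^2\tilde f$ also has constant rank.

Suppose that $\nabla^2 f$ has rank one and its rulings are not parallel. Their directions cover an interval $\Theta$, and we may choose a ruling with $m_k(\varphi)\ne0$. By Eq. (18), the first term of Eq. (19) has modulus at least $c'\tau^{-k-4}$, while the second is $O(\tau^{-2k-4})$. This is impossible because $k\ge1$.

Hence each of $f$ and $\tilde f$ is affine or has parallel rulings. Thus $(e\cdot\nabla)^2(\tilde e\cdot\nabla)^2g=0$ on $B$ for two unit vectors $e,\tilde e$. Lemma 2.2 gives $h=0$. ∎

Exceptions also disappear when both images are piecewise analytic on the whole plane. By this we mean that every point lies in a disk carrying finitely many real-analytic functions, such that at almost every point of the disk the image agrees with one of them. The next result extends the uniqueness theorem of Katsevich *et al*. (2012) from one analytic piece to many. It includes objects of piecewise constant curvature whose finitely many pieces continue analytically across their edges.

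### Theorem 3.4

Two piecewise analytic images with the same interior data agree a.e.

**Proof—**Their difference $h$ is piecewise analytic. Let $v$ be as in Lemma 2.2. Let $O$ be the open set of points $r$ such that $v|_{t>0}$ continues near $(r,0)$ to an even harmonic function. It contains $\Omega_0$, since $v=v_1$ for $t>0$. On $O$, the trace $h$ is analytic.

Let $r_0\in\overline O$. By Eq. (6), the finitely many analytic functions describing $h$ near $r_0$ have even harmonic extensions to a common ball centered at $(r_0,0)$. Take a disk of $O$ inside this ball. There $h$ agrees with one of these functions on a set of positive measure, and hence throughout. The corresponding extension equals $v$ on the upper half-ball, so $r_0\in O$.

Therefore $O=\mathbb R^2$. Being analytic and compactly supported, $h$ vanishes. ∎

## IV. Discussions and Conclusion

The results have several limitations. The constants in Eq. (16) depend on the image and are not explicit, and stability is proved only on compact subsets of the ROI. The objective (15) is generally nonconvex, and we have not analyzed an algorithm for minimizing it. In the nonlinear theorem, the model must leave all $m$ Cauchy data free, so overdetermined systems are not covered.

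Theorem 2.1 shows that typicality cannot be dropped for all transforms. We do not know whether it can be dropped for nonzero Gaussian curvature when the model is imposed only inside the ROI. Theorems 3.3 and 3.4 suggest the following.

### Conjecture 4.1

Two images with the same interior data agree a.e. if both are smooth and have constant Gaussian curvature on a common disk in the ROI.

To summarize, linearity of the image model is not needed for interior tomography. One algebraic differential relation on one patch gives exact reconstruction for almost all analytic Cauchy data, with Hölder stability under a priori bounds. This establishes Yu and Wang's principle for such models, and it gives an almost sure form of their curvature conjecture once the edge terms are removed from the objective.
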